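# Brownian Filtrations Can Be Insufficient for Polynomial Optimal Control of Killed Markov Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article examines how the optimal control of an Itô process, killed at the boundary of a compact convex set, depends on the filtration that carries the inputs. Two finite horizon problems are constructed, both with polynomial data, convex velocity sets and an uncontrolled, degenerate diffusion term. In the first, in dimension 14, an optimal input exists from every interior initial state, but never on a filtration generated by Wiener processes and an independent initial variable. In the second, in dimension 15, the cost is the probability of survival. For a prescribed ε > 0 and an open set of initial states, this cost can be made at most ε, yet it is at least 1/2 − ε on every such filtration. For polynomial survival problems, the constant 1/2 is the largest possible on an open set. Hence no lower bound that is valid on all filtrations, including those from convex duality and sums of squares, recovers the Brownian value in general.**

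## I. Introduction

Convex duality replaces an optimal control problem by a linear program over occupation measures. The method goes back to Vinter and Lewis [2] and, for diffusions, to Fleming and Vermes [3]. Pakniyat and Vasudevan [1] adapt it to processes killed at the boundary of a compact convex set, with inputs adapted to the filtration of the driving Wiener process. For convex velocity sets, they state that the set of occupation measures is closed and that the linear program has the same value as the control problem. For polynomial data, they also state that a sum of squares (SOS) hierarchy converges to this value. Exactness and convergence rates have since been established for exit problems of uncontrolled elliptic diffusions [4], [5].

The classical existence theory [6], [7], however, lets the controller choose the filtered probability space. For continuous path costs this freedom does not change the value [6], [8], but it can decide whether the value is attained. Wang and Zhang [9] use Tsirelson's path dependent equation [10] to obtain a drift control problem with no optimal input adapted to the driving noise. Cox and Robinson [11] exhibit an optimal planar martingale, with controlled diffusion, whose equation has no strong solution. In both cases the optimal process still generates a Brownian filtration [11], [12]; only the generating Wiener process changes.

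Filtrations that cannot be immersed in any Brownian filtration are also known [13], [14], as are discrete time analogues [15], [16]. They come from path dependent changes of measure, singular state spaces or combinatorial constructions. We know of no earlier example in which such a filtration is forced by a Markovian control problem with polynomial data.

The first objective of this paper is to give such an example (Theorem 4.4). Its dynamics are linear, its noise is scalar and additive, and its running cost is convex in the input. From every interior initial state an optimal input exists, and none is carried by a Brownian filtration of any dimension.

The second objective is to show that killing turns this obstruction into a gap between values, and to determine how large the gap can be (Theorem 5.5). For polynomial problems whose cost is the survival probability, the supremum of the gaps is 1 at individual states and exactly 1/2 on open sets of states. In particular, Theorems 4.4, 4.5 and 5.2 of [1] need further hypotheses. Tangential contact with the boundary is a familiar source of difficulty [17], because a relaxation may admit a trajectory that touches the boundary and continues. Our example also involves tangential contact, but its cheaper solution is a properly killed process. No constraint satisfied by all such processes can remove the gap.

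Several ideas are borrowed. Comparing a process with a resampled copy is the cosiness argument of [14], [15]. Our recursion is a continuous, stationary counterpart of Tsirelson's finite field construction, presented in [16]. Negative powers of the distance between two copies are a standard Lyapunov function for random flows [18]. The rapidly turning phase in Section IV is modelled on the circular Brownian motion of [12].

Section II defines the values to be compared. Section III presents a planar recursion that has no solution on a Brownian filtration. Section IV encodes it in a polynomial running cost. Section V constructs the gap and proves that its size is optimal, and Section VI concludes.

## II. Problem Statement

Time runs over $[-T_0,T]$, which is a shift of the convention in [1]. A *system* is a filtered probability space $(\Omega,\mathcal F,\mathcal F_t,P)$ satisfying the usual conditions, together with an $\mathcal F_t$-Wiener process $w$ with $w_{-T_0}=0$.

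A system is *Brownian* if $\mathcal F_t$ is the augmentation of $\sigma(Z,B_s:s\le t)$, where $B$ is a finite or countable family of independent Wiener processes and $Z$ is a random variable independent of $B$. The process $w$ need not be a component of $B$. The system is *natural* if $B=w$ and $Z$ is constant.

An input is a progressively measurable process $\boldsymbol u$ with values in a compact convex set $U$. The state starts at a point $x$ in the interior $X^0$ of a compact convex set $X\subset\mathbb R^n$. It obeys

$$dx_t=f(t,x_t,u_t)\,dt+g(t,x_t)\,dw_t \tag{1}$$

until its first arrival time $\theta$ on the boundary, where it is killed. The cost is

$$J(x,\boldsymbol u)=\mathbb E\Big\{\int_{-T_0}^{\theta\wedge T}l(t,x_t,u_t)\,dt+\mathbb I_{\theta<T}\,\ell(\theta,x_\theta)+\mathbb I_{\theta\ge T}\,L(x_T)\Big\}. \tag{2}$$

The functions $f,g,l,\ell,L$ are polynomials throughout. The *survival problem* is the case $l=\ell=0$, $L=1$, in which $J=P(\theta\ge T)$.

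Let $V(x)$, $V^B(x)$ and $V^*(x)$ be the infima of (2) over the inputs on, respectively, the natural system, all Brownian systems and all systems. The strong value function of [1] is $V$. Let $W$ be the value of the linear program [1, (26)], $S$ the upper envelope of smooth subsolutions [1, (60)], and $V_{(2k)}$ the SOS value [1, (78)]. Then

$$V_{(2k)}\le S\le W\le V^*\le V^B\le V. \tag{3}$$

The first inequality holds because SOS certificates are subsolutions, and the second is weak duality. The third holds because Dynkin's formula makes the occupation measures of any input, on any system, feasible for the linear program.

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. In all constructions, $w$ is scalar, $T=2$, $T_0\ge2$, and

$$s_k:=e^{-2\pi k},\qquad \alpha:=1/20,\qquad M:=2^{82}.$$

## III. An Obstruction on Brownian Filtrations

### A. Resampling

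Consider a Brownian system and adjoin a copy $\tilde B$ of $B$ that is independent of $\mathcal F_T$. For $s\in(0,1]$, let $B'$ have the increments of $\tilde B$ on $[0,s]$ and those of $B$ elsewhere. For a random variable $Y=\Phi(Z,B)$, put $Y':=\Phi(Z,B')$. The map $Y\mapsto Y'$ preserves joint laws.

*Lemma 3.1:* Let $Y$ be bounded and $\mathcal F_t$-measurable.

(i) $Y'$ is $\mathcal F_t\vee\sigma(\tilde B)$-measurable. If $t\le s$, it is $\mathcal F_0\vee\sigma(\tilde B)$-measurable. If $t\le0$, then $Y'=Y$.

(ii) $Y'\to Y$ in $L^2$ as $s\downarrow0$.

*Proof:* Part (i) is read off from the definition of $B'$. For (ii), let $\mathcal H_s:=\mathcal F_0\vee\sigma(B_r-B_s:r\ge s)$. Resampling is an isometry of $L^2$ that fixes $\mathcal H_s$-measurable variables, so

$$\|Y-Y'\|_{L^2}\le2\,\|Y-\mathbb E[Y|\mathcal H_s]\|_{L^2}.$$

Since $B$ is continuous, $\mathcal H_s$ increases to $\mathcal F_T$ as $s\downarrow0$. Martingale convergence gives (ii). ■

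### B. A Repelling Recursion

For $p\in\mathbb R^2$, $\omega\in\mathbb C^2$ and $c\in\mathbb R$, define

$$(H_0,\dots,H_5):=\big(p^{(1)},p^{(2)},\mathrm{Re}\,\omega^{(1)},\mathrm{Im}\,\omega^{(1)},\mathrm{Re}\,\omega^{(2)},\mathrm{Im}\,\omega^{(2)}\big),$$

$$F(p,\omega,c):=\Big(c,\ \frac1{15}\sum_{j=0}^5H_jc^j\Big). \tag{4}$$

Given a pair $\beta$ of complex numbers of modulus one, let $H_\beta(p)$ and $F_\beta(p,c)$ be the results of substituting $\omega^{(j)}=\beta^{(j)}e^{iMp^{(j)}}$. Thus each point $p\in[-1,1]^2$ determines a curve $c\mapsto F_\beta(p,c)$, $c\in[-1,1]$, in the same square. We show that a random point on one such curve tends to be far from the whole of any other.

Call a random angle *spread* if its law modulo $2\pi$ has density at most 2 with respect to the uniform probability measure.

*Lemma 3.2:* Let $Q\neq0$ be a polynomial of degree at most 5, and let $\|Q\|$ be the largest modulus of its coefficients. If $\varphi$ is spread, then

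$$\mathbb E\,|Q(\cos\varphi)|^{-\alpha}\le6\,\|Q\|^{-\alpha}.$$

*Proof:* Write $Q(c)=\lambda\prod_j(c-r_j)$, so that $\|Q\|\le|\lambda|\prod_j(1+|r_j|)$. Let $\rho_j$ be the point of $[-1,1]$ nearest to $r_j$. For $c\in[-1,1]$,

$$\frac{|c-r_j|}{1+|r_j|}\ge\frac{|c-\rho_j|}6 .$$

Indeed, the left side is at least $|c-\rho_j|/3$ if $|r_j|\le2$, and at least $1/3$ otherwise. Inserting factors smaller than one if the degree is below 5, we get

$$|Q(c)|\ge\|Q\|\prod_{j=1}^5\frac{|c-\rho_j|}6 .$$

By Hölder's inequality, it suffices to bound $\mathbb E(|\cos\varphi-\cos\psi|/6)^{-1/4}$ uniformly in $\psi\in\mathbb R$. We have

$$\tfrac16|\cos\varphi-\cos\psi|=\tfrac13\big|\sin\tfrac{\varphi+\psi}2\,\sin\tfrac{\varphi-\psi}2\big|.$$

The mean of $|\sin|^{-1/2}$ over a period is at most 2, since $\sin r\ge2r/\pi$ on $[0,\pi/2]$. The density bound and the Cauchy–Schwarz inequality therefore give the bound $4\cdot3^{1/4}<6$. ■

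*Lemma 3.3:* If $\varphi$ is spread, then for all $\beta$ and all $p,p'\in[-1,1]^2$,

$$\mathbb E\sup_{c'\in[-1,1]}\big\|F_\beta(p,\cos\varphi)-F_\beta(p',c')\big\|^{-\alpha}\le\tfrac12\|p-p'\|^{-\alpha}+140. \tag{5}$$

*Proof:* We may assume $d:=\|p-p'\|>0$. Let $Q$ be the polynomial with coefficient vector $H_\beta(p)-H_\beta(p')$.

If $d\ge1/M$, the first two coefficients give $\|Q\|\ge1/M$. If $d<1/M$, one of the differences $\omega^{(j)}-\omega'^{(j)}$ has modulus $2\sin(Md/2)\ge2Md/\pi$, so $\|Q\|\ge Md/4$. In both cases,

$$\|Q\|^{-\alpha}\le(4/M)^\alpha d^{-\alpha}+M^\alpha=\tfrac1{16}d^{-\alpha}+2^{4.1}.$$

The second component of $F_\beta$ is 1-Lipschitz in $c\in[-1,1]$, and the first component is $c$. Hence

$$\tfrac1{15}|Q(c)|\le2\,\|F_\beta(p,c)-F_\beta(p',c')\|$$

for all $c,c'\in[-1,1]$. By Lemma 3.2, the left side of (5) is at most $6\cdot30^\alpha\|Q\|^{-\alpha}\le8\|Q\|^{-\alpha}$. Since $8\cdot2^{4.1}<140$, (5) follows. ■

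*Proposition 3.4:* On a Brownian system, let $\beta$ be an $\mathcal F_0$-measurable pair of complex numbers of modulus one. For $k\ge k_0\ge0$, let $q_k\in[-1,1]^2$ and $\varphi_k$ be $\mathcal F_{s_k}$-measurable. Suppose that $\varphi_k$ is spread conditionally on $\mathcal F_{s_{k+1}}$. Then

$$P\big(q_k=F_\beta(q_{k+1},\cos\varphi_k)\text{ for all }k\ge k_0\big)=0 .$$

*Proof:* Let $G_k\in\mathcal F_{s_k}$ be the event that the recursion holds at all indices $j\ge k$. Then $G_k\subset G_{k+1}$. Fix $N>k_0$ and resample with $s=s_N$. By Lemma 3.1(i), $\beta'=\beta$. Define

$$m_k:=\mathbb E\big\{\mathbb I_{G_k\cap G'_k}\,\|q_k-q_k'\|^{-\alpha}\big\},\qquad \mathcal G_k:=\mathcal F_{s_k}\vee\sigma(\tilde B).$$

Since $\tilde B$ is independent of $\mathcal F_T$, the angle $\varphi_k$ remains spread conditionally on $\mathcal G_{k+1}$.

On $G_N\cap G_N'$ we have $\|q_N-q_N'\|\ge|\cos\varphi_N-\cos\varphi'_N|$. The angle $\varphi_N'$ is $\mathcal G_{N+1}$-measurable by Lemma 3.1(i). Lemma 3.2, applied to $Q(c)=c-\cos\varphi_N'$, gives $m_N\le6$.

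For $k_0\le k<N$, the variables $\beta,q_{k+1},q'_{k+1}$ and the event $G_{k+1}\cap G'_{k+1}$ are $\mathcal G_{k+1}$-measurable. Conditioning on $\mathcal G_{k+1}$ and using (5) gives $m_k\le\frac12m_{k+1}+140$. Hence $m_{k_0}\le280$ for every $N$. By Markov's inequality, for every $d>0$,

$$P\big(G_{k_0}\cap G'_{k_0}\cap\{\|q_{k_0}-q'_{k_0}\|\le d\}\big)\le280\,d^\alpha .$$

As $N\to\infty$, the left side tends to $P(G_{k_0})$ by Lemma 3.1(ii). Now let $d\downarrow0$. ■

## IV. Polynomial Realization

### A. Differential-Algebraic Equations

We now design polynomial equations that perform one step of the recursion on each interval $[s_{k+1},s_k]$. For $t>0$, put $\tau:=\log t$ and $D:=t\,d/dt$. The unknown is

$$\hat y=(\zeta,r,\gamma,p,\omega,q)\in\mathbb C\times\mathbb R\times\mathbb C\times\mathbb R^2\times\mathbb C^2\times\mathbb R^2\cong\mathbb R^{13}.$$

Here $\zeta$ is a clock, $\gamma$ collects the noise, and $p,q$ are registers that are overwritten in turn. Abbreviate $a:=(r+\mathrm{Im}\,\zeta)/2$ and $b:=(r-\mathrm{Im}\,\zeta)/2$. Given a continuous real function $\xi_t$, consider the following equations with slack variables $v_t\in[0,1]^4$, where $j=1,2$:

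$$D\zeta=i\zeta,\qquad|\zeta|^2=1,\qquad1-\mathrm{Re}\,\zeta=8(1-t)^2v^{(1)}, \tag{6}$$

$$r^2=(\mathrm{Im}\,\zeta)^2,\qquad r=v^{(2)}, \tag{7}$$

$$tD\gamma=ia\xi\gamma,\qquad|\gamma|^2=1, \tag{8}$$

$$D\omega^{(j)}=iM\omega^{(j)}Dp^{(j)},\qquad|\omega^{(j)}|^2=1, \tag{9}$$

$$(1+\mathrm{Re}\,\zeta)Dp=a\,(q-p), \tag{10}$$

$$(1-\mathrm{Re}\,\zeta)Dq=b\,\big(F(p,\omega,\mathrm{Re}\,\gamma)-q\big),\qquad q^{(j)}=2v^{(2+j)}-1. \tag{11}$$

Define also

$$\Delta_k:=\int_{s_{k+1}}^{s_k}(\sin\log t)^+\,\xi_t\,t^{-2}\,dt .$$

*Lemma 4.1:* Let $\hat y$ be locally Lipschitz on $(0,1]$ and satisfy (6)–(11) almost everywhere there. Then $\beta^{(j)}:=\omega^{(j)}e^{-iMp^{(j)}}$ is a constant of modulus one. The values $\gamma_k:=\gamma(s_k)$ and $q_k:=q(s_k)\in[-1,1]^2$ satisfy

$$\gamma_k=\gamma_{k+1}e^{i\Delta_k},\qquad q_k=F_\beta(q_{k+1},\mathrm{Re}\,\gamma_k),\qquad k\ge0. \tag{12}$$

Conversely, if $|\gamma_k|=1$ and $q_k\in[-1,1]^2$ satisfy (12) with $\beta=(1,1)$, then they come from a solution on $(0,2]$ with $\|\hat y\|\le1$ and $\|tD\hat y\|\le2M+|\xi_t|$.

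*Proof:* The last two equations in (6) force $\zeta(1)=1$, so $\zeta=e^{i\tau}$. By (7), $a=(\sin\tau)^+$ and $b=(\sin\tau)^-$. Equation (8) then gives the first relation in (12), and (9) shows that $\beta$ is constant.

On $[s_{k+1},s_{k+1/2}]$ we have $b=0$. Thus $q$ is constant, and (10) makes $p-q$ a constant multiple of $1+\cos\tau$. This factor vanishes at the right endpoint, so $p(s_{k+1/2})=q_{k+1}$.

On $[s_{k+1/2},s_k]$ we have $a=0$. Thus $p$, $\omega$ and $\gamma$ are constant, and (11) makes $q-F_\beta(q_{k+1},\mathrm{Re}\,\gamma_k)$ a constant multiple of $1-\cos\tau$. This factor vanishes at $s_k$, which proves (12). Explicitly,

$$(p,q)=\begin{cases}\big(q_{k+1}+\frac{1+\cos\tau}2(q_{k+2}-q_{k+1}),\ q_{k+1}\big)&\text{on }[s_{k+1},s_{k+1/2}],\\[3pt]\big(q_{k+1},\ q_k+\frac{1-\cos\tau}2(q_{k+1}-q_k)\big)&\text{on }[s_{k+1/2},s_k].\end{cases} \tag{13}$$

For the converse, define $p,q$ by (13), using the first line with $k=-1$ on $[1,2]$. Put $\zeta=e^{i\tau}$, $r=|\sin\tau|$ and $\omega^{(j)}=e^{iMp^{(j)}}$, and obtain $\gamma$ by integrating (8). The slack $v^{(1)}$ can be taken in $[0,1]$ because

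$$1-\cos\tau\le\min\{2,\tau^2/2\}\le8(1-t)^2 .$$

The other slacks and the stated bounds follow from $p,q\in[-1,1]^2$ and $\|Dp\|,\|Dq\|\le1$. ■

### B. The Running Cost

Fix $R\ge1$ and put $K:=4+2M+R$. The state is $(\xi,y)\in\mathbb R\times\mathbb R^{13}$, with dynamics

$$d\xi_t=dw_t,\qquad dy_t=u^y_t\,dt,\qquad\|u^y_t\|\le K. \tag{14}$$

We identify $y$ with $t^2\hat y$. Accordingly, substitute $\hat y=y/t^2$ and $D\hat y=(tu^y-2y)/t^2$ in (6)–(11), move all terms to the left, and multiply by $t^{15}$. Let $\Gamma(t,\xi,y,u^y,v)$ be the real vector of the resulting left sides.

Every term of (6)–(11) has degree at most 7 in $(\hat y,D\hat y)$. Therefore $\Gamma$ is polynomial and divisible by $t$. It is also affine in $(u^y,v)$. Choose $K'$ such that $\|\Gamma\|\le K'|t|$ whenever $t\in[-T_0,0]$, $|\xi|\le R$, $\|y\|\le5$, $\|u^y\|\le K$ and $v\in[0,1]^4$.

To switch the equations off at negative times, introduce further inputs $e,\rho_+,\rho_-$. Define the polytope

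$$U_0:=\big\{u=(u^y,v,e,\rho_+,\rho_-):\|u^y\|\le K,\ v\in[0,1]^4,\ \rho_\pm\in[0,T_0],\ \|e\|\le K'\rho_-\big\}$$

and the polynomial

$$l_0(t,\xi,y,u):=|\Gamma-e|^2+(\rho_+-t)^2+(\rho_-+t)^2-t^2. \tag{15}$$

It is convex in $u$. For $\rho_\pm\ge0$, the sum of the last three terms is nonnegative and vanishes only at $\rho_\pm=t^\pm$. Hence $l_0\ge0$ for $u\in U_0$, and:

- For $t>0$, some choice of $(e,\rho_+,\rho_-)$ gives $l_0=0$ if and only if $\Gamma=0$.
- For $t\le0$, $|\xi|\le R$ and $\|y\|\le5$, the choice $(e,\rho_+,\rho_-)=(\Gamma,0,-t)$ is admissible and gives $l_0=0$, whatever $u^y$ and $v$ are.

In the next two lemmas, (14) is solved without killing.

*Lemma 4.2:* On a Brownian system, for every initial state and every $U_0$-valued input,

$$\int_0^1l_0(t,\xi_t,y_t,u_t)\,dt>0\quad\text{almost surely.}$$

*Proof:* Put $\hat y_t:=y_t/t^2$. Let $q_k$ be the projection of $q(s_k)$ onto $[-1,1]^2$, and let $\varphi_k:=\arg\gamma(s_{k+1})+\Delta_k$, with $\arg0:=0$. Let $\beta^{(j)}$ be the limit of $\omega^{(j)}(s_k)e^{-iMp^{(j)}(s_k)}$ as $k\to\infty$ if this limit exists and has modulus one, and let $\beta^{(j)}:=1$ otherwise. Then $\beta$ is measurable for $\mathcal F_{0+}=\mathcal F_0$.

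Conditionally on $\mathcal F_{s_{k+1}}$, the variable $\Delta_k$ is Gaussian. By Brownian scaling its variance is $C/s_k$, where $C>0$ does not depend on $k$. The density of a Gaussian law modulo $2\pi$ converges uniformly to the uniform density as the variance grows, whatever the mean. So $\varphi_k$ is conditionally spread for all $k$ beyond a deterministic $k_0$.

If the integral vanishes, then (6)–(11) hold almost everywhere on $(0,1)$. Lemma 4.1 then gives $q_k=F_\beta(q_{k+1},\cos\varphi_k)$ for all $k\ge0$. By Proposition 3.4 this has probability zero. ■

*Lemma 4.3:* Let the initial state satisfy $|\xi|<R$ and $\|y\|<5$. There are a system and a $U_0$-valued input such that, until $|\xi_t|$ first reaches $R$, we have $\|y_t\|<5$ and $l_0=0$ for almost every $t$. For each $N\ge0$, the same is possible on the natural system if $l_0$ is allowed to be positive on $[0,s_N]$.

*Proof:* On $[-T_0,0]$, move $y$ to the origin at constant velocity and choose $(e,\rho_+,\rho_-)$ so that $l_0=0$.

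On the natural system, set $(\gamma_k,q_k):=(1,0)$ for $k\ge N$, and use (12) with $\beta=(1,1)$ for $k<N$. The formulas in the proof of Lemma 4.1 give a solution $\hat y$ on $[s_N,2]$ with deterministic initial value. It is adapted, because $\Delta_k$ and hence $q_k$ are known at time $s_{k+1/2}$. Put $y_t:=t^2\hat y_t$ on $[s_N,2]$, and interpolate linearly on $[0,s_N]$. Then $\|y_t\|\le4$ for $t\ge0$. The velocity $2t\hat y+tD\hat y$ has norm at most $K$ while $|\xi_t|\le R$. This proves the second assertion.

For the first, let $N\to\infty$. The laws of $(w,(\gamma_k,q_k)_{k\ge0})$ are tight, since the first marginal is fixed and the other coordinates lie in compact sets. Take a subsequential limit. Each $\Delta_k$ is a continuous function of the path $w$, so (12) holds almost surely for every $k$ under the limit law.

For each $t$, the increments of $w$ after $t$ are independent of

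$$\big((w_s)_{s\le t},\ (\gamma_k,q_k)_{k:\,s_k\le t}\big)$$

under every approximating law, and hence under the limit. Thus $w$ is a Wiener process for the usual augmentation of the filtration that these variables generate. On this system, Lemma 4.1 gives an adapted solution on $(0,2]$, and $y_t:=t^2\hat y_t$ has the required properties. After $|\xi_t|$ reaches $R$, use any constant input. ■

### C. Nonexistence of Brownian Optimal Inputs

*Theorem 4.4:* Let $T_0=2$ and $R=1$. Consider the dynamics (14) on $X=[-1,1]\times[-5,5]^{13}$, with

$$U=U_0,\qquad l=l_0,\qquad\ell=1-\xi^2,\qquad L=0 .$$

For every $x\in X^0$ we have $W(x)=V^*(x)=V(x)=0$. This value is attained on some system, but on no Brownian system.

*Proof:* All costs are nonnegative, so $W\ge0$. The inputs of Lemma 4.3 lead to killing only at $|\xi|=1$, where $\ell=0$. The first has cost zero. The second has cost at most $s_N\max l_0$, which tends to zero. Together with (3), this gives the equalities and the attainment.

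Suppose that an input on a Brownian system has cost zero. Then, almost surely, $l_0=0$ for almost every $t<\theta\wedge T$, and $\theta<T$ implies $|\xi_\theta|=1$. The unkilled process $\xi$ stays in $(-1,1)$ with positive probability. On that event, up to a null set, $\theta\ge T$ and therefore $\int_0^1l_0\,dt=0$. This contradicts Lemma 4.2. ■

In this problem $f$ is linear in $u$ and $l$ is convex in $u$. The Filippov convexity condition of the existence theory [7] therefore holds, as does the hypothesis of [1, Lemma 3.1].

## V. Separation of the Weak and Strong Problems

### A. A Survival Problem

We add a coordinate that makes any positive amount of the cost $l_0$ decisive for reaching the boundary. The controller must also be unable to build up a safe margin in advance. To arrange this, we let the sign of $\xi$ determine which sign of the margin is useful.

*Example 5.1:* Fix $\varepsilon\in(0,1/2)$. For $\xi_t=\xi_{-T_0}+w_t$, let $A$ be the event that

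$$\int_{-T_0}^0\xi_t^+dt\ge1,\qquad\int_{-T_0}^0\xi_t^-dt\ge1,\qquad\min_{[0,2]}|\xi_t|\ge1,\qquad\max_{[-T_0,2]}|\xi_t|<R. \tag{16}$$

By Brownian scaling, the first three quantities tend to infinity in probability as $T_0\to\infty$, uniformly over $|\xi_{-T_0}|<1$. Choose $T_0$ so that the first three conditions hold together with probability at least $1-\varepsilon/2$. Then choose $R>4$ so that

$$P\big(\max_t|w_t|<R/2-1\big)\ge1-\varepsilon/2. \tag{17}$$

Thus $P(A)\ge1-\varepsilon$ whenever $|\xi_{-T_0}|<1$. For a large integer $m$, define the polynomials

$$\chi_1(t):=\frac32\Big(\frac{t+T_0}{2+T_0}\Big)^m,\qquad\chi_2(\xi):=\frac{\int_0^\xi(R^2-s^2)^m\,ds}{\int_0^R(R^2-s^2)^m\,ds}.$$

Take $m$ so large that $\chi_1\le1/2$ on $[-T_0,1]$ and $\chi_2>2/3$ on $[1,R]$. Put

$$\chi:=\chi_1(t)\chi_2(\xi),\qquad\psi(t,\xi):=\tfrac12(3\chi-\chi^3).$$

On $[-T_0,2]\times[-R,R]$ we have $|\chi|\le3/2$, and consequently

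$$|\psi|\le1,\qquad\xi\psi\ge0,\qquad|\psi|=1\iff|\chi|=1,\qquad|\psi|\le\tfrac{11}{16}\ \text{ for }t\le1. \tag{18}$$

Construct $K$, $U_0$ and $l_0$ as in Section IV-B for these $T_0$ and $R$. The state is $(\xi,y,z)$ and the input is $(u,u^z)$, with

$$X:=[-R,R]\times[-R',R']^{13}\times[-1,1],\qquad R':=2+K(2+T_0),\qquad U:=U_0\times[0,1].$$

Let $\Lambda>0$ be an upper bound for $l_0$ on $[-T_0,2]\times X\times U_0$, and put

$$\lambda:=(1-u^z)\,l_0/\Lambda+u^z\in[l_0/\Lambda,1],\qquad\delta:=\frac1{8R(2+T_0)}.$$

We consider the survival problem for the dynamics (14) together with

$$dz_t=\big(\partial_t\psi+\tfrac12\partial_\xi^2\psi-\delta\xi_t\lambda\big)dt+\partial_\xi\psi\,dw_t. \tag{19}$$

All data are polynomial, and $X$ and $U$ are polytopes. The velocity set $f(t,x,U)$ is an affine image of

$$\Big\{(u^y,\lambda):\|u^y\|\le K,\ \min_{v,e,\rho_\pm}l_0/\Lambda\le\lambda\le1\Big\}.$$

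This set is convex, because a partial minimum of a convex function is convex. The example therefore satisfies the hypotheses of [1], including those of its SOS hierarchy.

By Itô's formula, the *margin* $h_t:=z_t-\psi(t,\xi_t)$ satisfies

$$\dot h_t=-\delta\,\xi_t\lambda_t,\qquad h_{-T_0}=z_{-T_0}. \tag{20}$$

### B. The Gap

By (20), the controller can never move $h$ in the direction of the current sign of $\xi$. A useful margin must therefore be in place at the last zero of $\xi$. The following lemma, a form of the classical balayage property [19, Ch. VI], shows that this amounts to guessing a fair coin.

*Lemma 5.2:* On any system, let $h$ be continuous and adapted. Let $t^*$ be the last zero of $\xi$ in $[-T_0,2]$, when there is one. Then

$$P(t^*\text{ exists and }h_{t^*}\xi_2>0)\le1/2 .$$

*Proof:* Take a partition $(t_i)$ of $[-T_0,2]$ and let $A_i:=\{t_i\le t^*<t_{i+1}\}$. Reflect $\xi$ after its first zero at or after $t_i$. This preserves its conditional law given $\mathcal F_{t_i}$, preserves $A_i$, and reverses the sign of $\xi_2$ on $A_i$. Hence

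$$P(A_i\cap\{h_{t_i}\xi_2>0\})\le P(A_i)/2 .$$

Sum over $i$ and let the mesh tend to zero. The claim follows from the continuity of $h$ and Fatou's lemma. ■

*Proposition 5.3:* In Example 5.1:

(i) On the open set $O:=\{|\xi|<1,\ \|y\|<1,\ |z|<\delta\}$, we have $V^*\le\varepsilon$ and $V^B\ge\frac12-\varepsilon$.

(ii) At $x=(R/2,0,0)$, we have $V^*\le\varepsilon$ and $V^B\ge1-\varepsilon$.

*Proof:* We work with the unkilled solution of (14) and (19), which agrees with the killed one up to $\theta$. From the initial states considered, $y$ cannot reach the boundary of its box. On the event $\max|\xi_t|<R$, equation (20) and the choice of $\delta$ give $|h_t|\le1/4$ throughout. By (18), no killing occurs on that event up to time 1.

*Upper bound in (i).* Take the first system and input of Lemma 4.3, so that $\lambda=u^z$ while $|\xi_t|<R$. Let $u^z_t=1$ when $\xi_th_t>0$, and $u^z_t=0$ otherwise. If $h_{-T_0}\ge0$, this gives

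$$h_t=\Big(h_{-T_0}-\delta\int_{-T_0}^t\xi_s^+ds\Big)^+,$$

and the case $h_{-T_0}<0$ is symmetric. On $A$, therefore, $h=0$ throughout $[0,2]$. Also on $A$, we have $|\chi|\le1/2$ at time 1 and $|\chi|>1$ at time 2. At some intermediate time $|z|=|\psi|=1$, so $\theta<2$. Hence $V^*\le1-P(A)\le\varepsilon$.

*Lower bound in (i).* Take any input on a Brownian system. On $A$, the last zero $t^*$ exists and is negative. By Lemmas 4.2 and 5.2, the event

$$A\cap\{h_{t^*}\xi_2\le0\}\cap\Big\{\int_0^1l_0\,dt>0\Big\}$$

has probability at least $\frac12-\varepsilon$. We show that the process survives on this event.

Suppose that $\xi>0$ on $(t^*,2]$; the other case is symmetric. Then $h$ is nonincreasing after $t^*$, and $\xi\ge1$ on $[0,2]$. Therefore

$$h_t\le h_{t^*}-\frac\delta\Lambda\int_0^1l_0\,ds<0\qquad\text{for }t\in[1,2].$$

Since $0\le\psi\le1$ and $h\ge-1/4$, we obtain $-1/4\le z_t<1$ on $[1,2]$. The process is never killed, and $V^B\ge\frac12-\varepsilon$.

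*Part (ii).* By (17), $\xi$ stays in $(1,R)$ with probability at least $1-\varepsilon$. Since $h_{-T_0}=0$, both arguments apply with this event in place of $A$ and with $-T_0$ in place of $t^*$. Lemma 5.2 is not needed. ■

### C. Optimality of the Constant

We use the following known equivalence [6], [8, Section 4]. Suppose that $f$ and $g$ are bounded and Lipschitz for $x\in\mathbb R^n$, that $U$ is compact, and that there is no killing. Then, for every bounded continuous functional $\Phi$ of the state path, the supremum of $\mathbb E\,\Phi$ over inputs on all systems equals its supremum over inputs on the natural system. The same then holds for the indicator of an open set of paths, which is an increasing limit of such functionals.

*Proposition 5.4:* For every survival problem of Section II and every $x\in X^0$,

$$\liminf_{x'\to x}V(x')\le\tfrac12\big(1+V^*(x)\big). \tag{21}$$

*Proof:* Multiply $f$ and $g$ by a smooth, compactly supported function of the state that equals one near $X$. Fix a system and an input $\boldsymbol u$, and let $x_t(x')$ be the unkilled solution from $x'$ under this input process. Let $\theta$ be the boundary arrival time of $x_t(x)$.

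For a vector $d$, the quotient $(x_t(x+sd)-x_t(x))/s$ converges to $Y_td$ as $s\downarrow0$, uniformly in $t$ and in probability [20, Ch. 2]. Here $Y_t$ is the fundamental matrix of the linearized equation, which is almost surely invertible for all $t$.

On $\{\theta<T\}$, measurably select an outer unit normal $\nu$ to the convex set $X$ at $x_\theta(x)$. Since $Y_\theta^{\top}\nu\ne0$, Fubini's theorem gives a deterministic $d$ such that $\langle\nu,Y_\theta d\rangle\ne0$ almost surely on $\{\theta<T\}$. Replacing $d$ by $-d$ if necessary,

$$P\big(\theta<T,\ \langle\nu,Y_\theta d\rangle>0\big)\ge\tfrac12P(\theta<T).$$

A point $x''$ with $\langle\nu,x''-x_\theta(x)\rangle>0$ lies outside $X$. Hence

$$\liminf_{s\downarrow0}P\big(x_t(x+sd)\notin X\text{ for some }t<T\big)\ge\tfrac12P(\theta<T).$$

The paths in this event form an open set, and for small $s$ each of them meets the boundary before $T$. By the equivalence above,

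$$\limsup_{s\downarrow0}V(x+sd)\le1-\tfrac12P(\theta<T)=\tfrac12\big(1+J(x,\boldsymbol u)\big).$$

Taking the infimum over systems and inputs proves (21). ■

The next theorem collects the results of this section.

*Theorem 5.5:* Consider survival problems with polynomial $f$ and $g$, compact convex $X$ and $U$, and convex velocity sets $f(t,x,U)$. Taking suprema over all such problems, all states $x\in X^0$ and all nonempty open sets $O\subset X^0$, we have

$$\sup\,\big(V^B(x)-V^*(x)\big)=1,\qquad\sup\ \inf_{x\in O}\big(V^B(x)-V^*(x)\big)=\tfrac12. \tag{22}$$

The same equalities hold with $V$ in place of $V^B$. Both suprema are approached in dimension 15, with scalar noise and with polytopes $X$ and $U$. In particular, for every $\varepsilon\in(0,1/4)$ there are such a problem and an open set on which, for all $k$,

$$V_{(2k)}\le S\le W\le V^*\le\varepsilon<\tfrac12-\varepsilon\le V^B\le V. \tag{23}$$

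*Proof:* Proposition 5.3 and (3) give (23) and the lower bounds in (22). The first upper bound holds because costs are probabilities. For the second, suppose that $V-V^*\ge c$ on an open set $O$, and let $v_*:=\inf_OV^*\ge0$. By (21),

$$v_*+c\le\inf_OV\le\tfrac12(1+v_*),$$

so $c\le1/2$. Since $V^B\le V$, this bound also applies to $V^B$. ■

## VI. Concluding Remarks

For killed degenerate diffusions, the filtration can affect the value even when all data are polynomial and the velocity sets are convex. Extra Wiener processes and an initial randomization do not close the gap. A duality theorem in the generality of [1] must therefore admit non-Brownian systems or impose further conditions, for instance on the noise or on the behaviour at the boundary.

The examples have limits. Their noise has rank one, and the gap in Example 5.1 relies on exact tangential contact. It persists on an open set of initial states, but no stability under perturbation of the data is claimed. The optimality of 1/2 concerns the gap above $V^*$ and does not bound $V^*-W$. Finally, the dimensions and the constant $M$ have not been optimized, and we do not know the smallest dimension in which polynomial data can force a non-Brownian filtration.

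## References

[1] A. Pakniyat and R. Vasudevan, "A Convex Duality Approach to Optimal Control of Killed Markov Processes," *Proceedings of the IEEE Conference on Decision and Control*, 2019.

[2] R. B. Vinter and R. M. Lewis, "The Equivalence of Strong and Weak Formulations for Certain Problems in Optimal Control," *SIAM J. Control Optim.*, vol. 16, pp. 546–570, 1978.

[3] W. H. Fleming and D. Vermes, "Convex Duality Approach to the Optimal Control of Diffusions," *SIAM J. Control Optim.*, vol. 27, pp. 1136–1155, 1989.

[4] D. Henrion, M. Junca, and M. Velasco, "Moment-SOS Hierarchy and Exit Time of Stochastic Processes," arXiv:2101.06009, 2021.

[5] C. Schlosser, M. Tacchi, and A. Lazarev, "Convergence Rates for the Moment-SoS Hierarchy," arXiv:2402.00436, 2024.

[6] N. El Karoui, D. Huu Nguyen, and M. Jeanblanc-Picqué, "Compactification Methods in the Control of Degenerate Diffusions: Existence of an Optimal Control," *Stochastics*, vol. 20, pp. 169–219, 1987.

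[7] U. G. Haussmann and J. P. Lepeltier, "On the Existence of Optimal Controls," *SIAM J. Control Optim.*, vol. 28, pp. 851–902, 1990.

[8] N. El Karoui and X. Tan, "Capacities, Measurable Selection and Dynamic Programming Part II: Application in Stochastic Control Problems," arXiv:1310.3364, 2013.

[9] H. Wang and J. Zhang, "Forward Backward SDEs in Weak Formulation," arXiv:1712.08982, 2017.

[10] B. Tsirelson, "An Example of a Stochastic Differential Equation Having No Strong Solution," *Theory Probab. Appl.*, vol. 20, pp. 416–418, 1975.

[11] A. M. G. Cox and B. A. Robinson, "SDEs with No Strong Solution Arising from a Problem of Stochastic Control," arXiv:2205.02519, 2022.

[12] M. Émery and W. Schachermayer, "A Remark on Tsirelson's Stochastic Differential Equation," *Séminaire de Probabilités XXXIII*, Springer, 1999.

[13] L. Dubins, J. Feldman, M. Smorodinsky, and B. Tsirelson, "Decreasing Sequences of σ-Fields and a Measure Change for Brownian Motion," *Ann. Probab.*, vol. 24, pp. 882–904, 1996.

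[14] B. Tsirelson, "Triple Points: From Non-Brownian Filtrations to Harmonic Measures," *Geom. Funct. Anal.*, vol. 7, pp. 1096–1142, 1997.

[15] M. Émery and W. Schachermayer, "On Vershik's Standardness Criterion and Tsirelson's Notion of Cosiness," *Séminaire de Probabilités XXXV*, Springer, pp. 265–305, 2001.

[16] G. Ceillier and C. Leuridan, "Filtrations at the Threshold of Standardness," arXiv:1208.0110, 2012.

[17] G. Barles and B. Perthame, "Discontinuous Solutions of Deterministic Optimal Stopping Time Problems," *RAIRO Modél. Math. Anal. Numér.*, vol. 21, pp. 557–579, 1987.

[18] P. H. Baxendale and D. W. Stroock, "Large Deviations and Stochastic Flows of Diffeomorphisms," *Probab. Theory Related Fields*, vol. 80, pp. 169–215, 1988.

[19] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[20] N. V. Krylov, *Controlled Diffusion Processes*. Springer, 1980.
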